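# Splitting Is Enough: The Best Relaxations of Given Size between big-M and the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $P$-split formulation replaces the $n$ variables of a disjunction by $P$ partial sums and takes the convex hull in the space of these sums. Any other $P$ linear forms could be used instead, and we ask whether this helps. For piecewise linear functions of a few weighted sums over a box, it asymptotically does not. Every convex relaxation that sees the inputs through $P$ linear forms contains a $P$-split relaxation, up to a set of lower-order volume. For weights of comparable size, this holds whenever $1\ll P\ll n/\log^2 n$. For a ReLU neuron, we determine the largest volume that a formulation with $P$ rows can remove from the big-M relaxation, including the leading constant, and we construct a partition attaining it. With equal weights, the fraction of the gap closed is of order $\sqrt{P/n}$. Parts of equal size are then asymptotically optimal exactly when the breakpoint lies between about 27% and 73% of the range of the weighted sum.

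## 1 Introduction

The big-M formulation of a disjunction is small but weak, while the convex hull formulation [3] is tight but copies every variable. Kronqvist, Misener and Tsay [10,11] interpolate between them by dividing the variables into $P$ parts and convexifying over the partial sums. They show that, under suitable assumptions, refining the partition tightens the relaxation. Tsay et al. [15] develop the construction for ReLU networks and compare heuristic partitions, such as sorted parts of equal size. These results do not say how much is gained with $P$ parts, or which partition gains the most.

A more basic question is why one should partition at all. The $P$ aggregates could be overlapping sums, signed sums or random projections. Their bounds could be replaced by the exact image of the box. This paper compares splits with all such alternatives at once, using volume as the measure of strength, as proposed by Lee and Morris [12]. There are three main results.

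- Every choice of $P$ linear forms is asymptotically matched by a partition into $P$ parts. The same partition works for all activation functions and biases (Theorem 1).
- For a ReLU, we find the optimal gain over big-M and a partition attaining it (Theorem 2). This split is asymptotically optimal among all mixed-integer linear formulations with the same number of rows, however many auxiliary variables they use.
- For a ReLU with a centered breakpoint, one extra part suffices to match any $P$ linear forms in worst-case error, for all $n$ and $P$ (Proposition 3).

The closest lower bounds we know are due to Conforti, Di Summa and Faenza [7]. They construct pairs of polytopes in $\mathbb R^n$ for which a polynomial-size formulation needs $\Omega(n)$ auxiliary variables to give the convex hull, and $\Omega(n/\log n)$ to approximate it to a fixed accuracy. We treat a given disjunction and obtain the trade-off at intermediate sizes, with matching constants. On the geometric side, block-diagonal subspaces maximize the volume and mean width of $P$-dimensional central sections of the cube when $P$ divides $n$; see [4,1]. The centered ReLU with equal weights is an analogue of these results, and we use the same trace identity for orthogonal projections.

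Section 2 defines the competing relaxations and proves that splits match them. Section 3 finds the best partition for a ReLU and illustrates the result.

### 1.1 Background

Let $n\ge3$, let $w\in\mathbb R^n$ have positive entries, and divide the indices into *classes* $\mathcal K_1,\dots,\mathcal K_k$. Define $M:\mathbb R^n\to\mathbb R^k$ by $(Mx)_c=\sum_{i\in\mathcal K_c}w_ix_i$. We study disjunctions

$$
\bigvee_{l\in\mathcal D}\begin{bmatrix}Mx\in\mathcal Q_l\\ y=a_l^TMx+b_l\end{bmatrix},\qquad x\in\mathcal X=[0,1]^n, \tag{1}
$$

with finitely many polyhedra $\mathcal Q_l$. Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $v_{\mathcal S}$ is the vector $v$ with the entries outside $\mathcal S$ set to zero.

**Assumption 1.** The feasible set of (1) is the graph over $\mathcal X$ of a function $f(x)=\psi(Mx)$, where $|\psi(u)-\psi(u')|\le\|u-u'\|_1$.

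**Assumption 2.** Volume in $\mathcal X\times\mathbb R$ is taken with respect to $\mu\times$ Lebesgue measure, where $\mu$ is a product probability measure. Its marginals have densities at most $K$ and coincide within each class.

**Assumption 3.** The number $P$ is intermediate, in the sense that

$$
\varepsilon:=\Big(\frac kP\Big)^{1/3}+\Big(\frac{\sqrt P\,\|w\|_\infty\log n}{\|w\|}\Big)^{1/3}\le\frac14 .
$$

After scaling and reflecting variables, Assumption 1 covers every continuous piecewise linear function of $Lx$ over a box, provided the columns of $L$ lie on $k$ lines through the origin. Thus $k=1$ covers a neuron with arbitrary weights and any such activation. A fixed number of linear forms with bounded integer coefficients gives a fixed $k$. Ordinary volume is the case $K=1$ of Assumption 2. For fixed $k$ and weights of bounded ratio, $\varepsilon\to0$ exactly when $P\to\infty$ and $P=o(n/\log^2n)$.

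The natural scale of the volumes below is

$$\Delta:=\sqrt P\,\|w\|.$$

The definition of $\varepsilon$ gives

$$
k\le\varepsilon^3P,\qquad \sqrt k\,\|w\|\le\varepsilon^{3/2}\Delta,\qquad P\|w\|_\infty\log n\le\varepsilon^3\Delta. \tag{2}
$$

Constants in $O(\cdot)$ depend only on $K$, and $Z$ denotes a standard normal variable. We use four known results.

**(T1)** *Reweighting* [6, Lemma 1]. Let $A\in\mathbb R^{P\times n}$ and $\delta\in(0,1)$. There is a diagonal matrix $D$ with entries in $[0,1]$, at most $P/\delta$ of whose diagonal entries differ from $1$, such that the orthogonal projection onto the column space of $DA^T$ has diagonal entries at most $\delta$.

**(T2)** *Normal approximation* [8, Theorem 1.1]. If the $Y_j$ are independent and centered with total variance $\sigma^2>0$, and $h$ is 1-Lipschitz, then $|\mathbb Eh(\sum_jY_j)-\mathbb Eh(\sigma Z)|\le\sigma^{-2}\sum_j\mathbb E|Y_j|^3$.

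**(T3)** *Matrix Chernoff bound* [14, Theorem 1.1]. Suppose a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\delta$, has mean $\varepsilon I$. Then its norm exceeds $2\varepsilon$ with probability at most $r(e/4)^{\varepsilon/\delta}$.

**(T4)** *Convex Poincaré and Hoeffding inequalities* [5]. Let $\xi$ have independent centered coordinates, each confined to an interval of length $b$. Every concave $L$-Lipschitz function of $\xi$ has variance at most $b^2L^2$. Also, $\Pr(|a^T\xi|>t)\le2\exp(-2t^2/(b^2\|a\|^2))$.

## 2 Relaxations of rank $P$

We first describe the formulations that splits compete with.

**Definition 1.** A *relaxation of rank $P$*, based on $A\in\mathbb R^{P\times n}$, is a set

$$\mathcal R=\{(x,y):x\in\mathcal X,\ (Ax,y)\in\mathcal Q\}$$

that contains the graph of $f$, where $\mathcal Q\subseteq\mathbb R^{P+1}$ is convex. The rows of $A$ may be dependent.

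*Remark 1.* The set $\mathcal Q$ may be arbitrarily complicated. Consider any mixed-integer linear formulation in which $x$ occurs in at most $P$ rows besides its bounds. Its continuous relaxation, projected onto $(x,y)$, has rank $P$.

A *partition* $\mathcal I=(\mathcal I_s)$ will always have each part inside one class. Put $W_s=\sum_{i\in\mathcal I_s}w_i$ and $\alpha_s=\sum_{i\in\mathcal I_s}w_ix_i$. The split formulation takes the convex hull of (1) in the variables $(\alpha,y)$, with bounds $0\le\alpha_s\le W_s$. As in [11,15], the $\alpha_s$ are shared by all disjuncts. We denote the projected relaxation by $\mathcal R_{\mathcal I}$. With at most $P$ parts, it has rank $P$.

Let $\mathcal H$ be the convex hull of the graph of $f$, and write $\mathcal R(x)=\{y:(x,y)\in\mathcal R\}$. The following lemma expresses both kinds of relaxation through $\mathcal H$.

**Lemma 1.** *If $\mathcal R$ is based on $A$ and $x,x'\in\mathcal X$ satisfy $Ax=Ax'$, then $\mathcal R(x)\supseteq\mathcal H(x')$. Moreover, $\mathcal R_{\mathcal I}(x)=\mathcal H(\bar x)$, where $\bar x_i=\alpha_s/W_s$ for $i\in\mathcal I_s$.*

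*Proof.* We have $\mathcal R(x)=\mathcal R(x')\supseteq\mathcal H(x')$. Since $x$ and $\bar x$ have the same partial sums, this gives $\mathcal R_{\mathcal I}(x)\supseteq\mathcal H(\bar x)$. Conversely, the linear map $(\alpha,y)\mapsto(\bar x,y)$ sends the aggregated disjunction into the graph of $f$, and hence sends its convex hull into $\mathcal H$. ∎

### 2.1 Optimality of the $P$-split formulation

By Lemma 1, it suffices to find a point $x'$ that $A$ cannot distinguish from $x$ and that resembles $\bar x$. Resemblance will concern only the distribution of the coordinates within each class. For $v\in\mathbb R^n$ and $\sigma\in\mathbb R^n_+$, define the *profiles*

$$
F^v_c(z)=\sum_{i\in\mathcal K_c}w_i\min(v_i,z),\qquad G^\sigma_c(z)=\sum_{i\in\mathcal K_c}w_i\,\mathbb E\min(\sigma_iZ,z).
$$

We compare them in the norm $\|F\|_*=\sum_c\sup_{z\in\mathbb R}|F_c(z)|$. Directly from the definitions,

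$$
\|F^v-F^{v'}\|_*\le\sum_iw_i|v_i-v_i'|,\qquad\|G^\sigma-G^{\sigma'}\|_*\le\sum_iw_i|\sigma_i-\sigma_i'|. \tag{3}
$$

Profiles control the convex hull, regardless of the number of disjuncts.

**Lemma 2.** *For $x,x'\in\mathcal X$, every point of $\mathcal H(x)$ is within $3\|F^x-F^{x'}\|_*$ of $\mathcal H(x')$.*

*Proof.* Write $(x,y)\in\mathcal H$ as $\sum_j\lambda_j(x^j,f(x^j))$, a finite convex combination with $\lambda_j>0$. Fix a class $c$, and set $p_j=\lambda_j(Mx^j)_c$ and $e_c=\sup_z|F_c^x(z)-F_c^{x'}(z)|$.

Build a network with an arc of capacity $w_ix_i'$ from the source to each $i\in\mathcal K_c$, an arc of capacity $w_i\lambda_j$ from $i$ to each $j$, and an arc of capacity $p_j$ from $j$ to the sink. Letting $\mathcal S$ be the set of nodes $j$ on the sink side, the minimum cut is

$$\min_{\mathcal S}\Big[F^{x'}_c\Big(\sum_{j\in\mathcal S}\lambda_j\Big)+\sum_{j\notin\mathcal S}p_j\Big].$$

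With $x$ in place of $x'$, the flow $w_i\lambda_jx^j_i$ is feasible and has value $(Mx)_c$. Our network therefore has a flow of value $V\ge(Mx)_c-e_c$.

Write this flow as $w_i\lambda_j\tilde x^j_i$. Then $\tilde x_i^j\in[0,1]$ and $\sum_j\lambda_j\tilde x^j_i\le x_i'$. Increase the $\tilde x^j_i$ within $[0,1]$ until equality holds. Taking $z=1$ shows that $|(Mx)_c-(Mx')_c|\le e_c$, so

$$\sum_j\lambda_j\big|(M\tilde x^j)_c-(Mx^j)_c\big|\le\big((Mx)_c-V\big)+\big((Mx')_c-V\big)\le3e_c .$$

Do this for every class. Then $\sum_j\lambda_jf(\tilde x^j)$ belongs to $\mathcal H(x')$, and by Assumption 1 it is within $3\sum_ce_c$ of $y$. ∎

From now on $x$ is random with law $\mu$. Write $x_i=m_i+\rho_i\xi_i$, where $m_i$ is the mean and $\rho_i$ the standard deviation. The density bound gives

$$\frac1{2K}\le m_i\le1-\frac1{2K},\qquad\frac1{K\sqrt{12}}\le\rho_i\le1.$$

In particular, (T4) applies to $\xi$ with $b=K\sqrt{12}$.

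**Definition 2.** Let $T$ be an $n\times n$ matrix with rows $t_i$, and put $\sigma_i(T)=\|t_i\|$. We call $T$ *admissible* if

$$\sum_iw_i\|t_i\|\le\Delta,\qquad\sum_iw_i\|t_i\|_\infty\le\varepsilon\Delta,$$

and $\|T^Tw_{\mathcal S}\|\le\|w_{\mathcal K_c}\|$ whenever $\mathcal S\subseteq\mathcal K_c$.

For a partition with at most $P$ parts, let $T_{\mathcal I}$ be the averaging matrix, with $t_i=w_{\mathcal I_s}/W_s$ for $i\in\mathcal I_s$. This matrix is admissible. The first sum equals $\sum_s\|w_{\mathcal I_s}\|\le\Delta$, the second is at most $P\|w\|_\infty$, and $0\le T_{\mathcal I}^Tw_{\mathcal S}\le w_{\mathcal K_c}$ entrywise.

The next lemma shows that admissible matrices produce nearly deterministic profiles.

**Lemma 3.** *If $T$ is admissible, then $\mathbb E\|F^{T\xi}-G^{\sigma(T)}\|_*=O(\varepsilon\Delta)$.*

*Proof.* By (T2), $|\mathbb E\min(t_i^T\xi,z)-\mathbb E\min(\|t_i\|Z,z)|=O(\|t_i\|_\infty)$ for all $z$. Hence $\|\mathbb EF^{T\xi}-G^{\sigma(T)}\|_*=O(\varepsilon\Delta)$.

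To bound the fluctuations, fix $c$ and put

$$Y(z)=\sum_{i\in\mathcal K_c}w_i\big[\min(0,z)-\min(t_i^T\xi,z)\big],$$

extended by limits to $z=\pm\infty$. For fixed $z$, the function $-Y(z)$ is concave in $\xi$, and it is $\|w_{\mathcal K_c}\|$-Lipschitz by admissibility. By (T4), its variance is $O(\|w_{\mathcal K_c}\|^2)$.

For every $\xi$, the function $Y$ is nondecreasing on $[-\infty,0]$ and nonincreasing on $[0,\infty]$. Its mean is continuous, vanishes at $\pm\infty$, and is at most $\Delta_c:=\sum_{i\in\mathcal K_c}w_i\|t_i\|$ at $0$. Take $N=\lceil1/\varepsilon\rceil$. Choose $2N+1$ points, including $0$ and $\pm\infty$, such that $\mathbb EY$ changes by at most $\Delta_c/N$ between neighbors. By monotonicity, $\sup_z|Y-\mathbb EY|$ is at most the maximum over these points plus $\Delta_c/N$. Thus

$$\mathbb E\sup_z|Y(z)-\mathbb EY(z)|\le O\big(\sqrt N\|w_{\mathcal K_c}\|\big)+\Delta_c/N.$$

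Summing over $c$ gives $O(\sqrt{Nk}\,\|w\|)+\Delta/N$, which is $O(\varepsilon\Delta)$ by (2). ∎

We now construct $x'$. The obvious candidate comes from projecting $\xi$ onto the row space of $A$, but that point may leave the box. We therefore keep a few coordinates almost unchanged, and among these we freeze the ones near a bound.

**Lemma 4.** *For every $A\in\mathbb R^{P\times n}$ there are an admissible matrix $T$ with $\|\sigma(T)\|^2\le P$ and a measurable map $x\mapsto x'\in\mathcal X$ with $Ax'=Ax$ such that, writing $x'_i=m_i+\rho_i\xi_i'$,*

$$\mathbb E\sum_iw_i\,|\xi_i'-t_i^T\xi|=O(\varepsilon\Delta).$$

*Proof.* Multiply column $i$ of $A$ by $\rho_i$, so that the required equation becomes $A\xi'=A\xi$. Apply (T1) with $\delta=\varepsilon^2/(288K^4\log n)$, and let $\mathcal E=\{i:D_{ii}\ne1\}$. Let $u_1,\dots,u_n\in\mathbb R^r$ be the rows of a matrix whose columns form an orthonormal basis of the column space of $DA^T$. Then

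$$r\le\min(P,n),\qquad\sum_iu_iu_i^T=I,\qquad\|u_i\|^2\le\delta,\qquad|\mathcal E|\le P/\delta .$$

Set $T_{ij}=u_i^Tu_j$ for $i,j\notin\mathcal E$, and $T_{ij}=0$ otherwise. This is an orthogonal projection with some rows and columns zeroed, so $\|T\|\le1$ and $\sum_i\|t_i\|^2\le P$. Also $\|t_i\|_\infty\le\sqrt\delta\,\|u_i\|$. The Cauchy–Schwarz inequality now shows that $T$ is admissible.

*Construction of $x'$.* Call $i$ *extreme* if $x_i$ lies in the lower or upper $\varepsilon/2$-tail of its marginal. These events are independent and have probability $\varepsilon$. If $i$ is not extreme, then $x_i$ is at least $\varepsilon/(2K)$ from both bounds.

Let $\mathcal B$ be the set of extreme indices in $\mathcal E$, and put $S=\sum_{i\notin\mathcal B}u_iu_i^T$. Apply (T3) to the sum of $u_iu_i^T$ over all extreme indices. With probability at least $1-n^{-2}$, we obtain

$$(1-2\varepsilon)I\preceq S\preceq I. \tag{4}$$

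The event (4) depends only on $x_{\mathcal E}$. It implies $\|S^{-1}\|\le2$ and $\|S^{-1}-I\|\le4\varepsilon$. On this event, define

$$
\zeta=\sum_{j\notin\mathcal E}\xi_ju_j,\qquad v_i=\begin{cases}u_i^TS^{-1}\zeta,&i\notin\mathcal B,\\0,&i\in\mathcal B,\end{cases}\qquad\xi'=\xi_{\mathcal E}+Dv .
$$

Since $\sum_iv_iu_i=\zeta$, the vector $v-(\xi-\xi_{\mathcal E})$ is orthogonal to the column space of $DA^T$. Hence $ADv=AD(\xi-\xi_{\mathcal E})=A(\xi-\xi_{\mathcal E})$, which gives $A\xi'=A\xi$.

*Feasibility.* Condition on a value of $x_{\mathcal E}$ satisfying (4). Each $v_i$ is a linear form in the remaining $\xi_j$, and its coefficient vector has squared norm at most $\|S^{-1}u_i\|^2\le4\delta$. By (T4) and a union bound, $\|v\|_\infty\le\varepsilon/(2K)$ except with probability $2n^{-2}$.

In that case $x'\in\mathcal X$. Indeed, $x'_i$ is within $\varepsilon/(2K)$ of $m_i$ for $i\notin\mathcal E$, is within $\varepsilon/(2K)$ of $x_i$ for $i\in\mathcal E\setminus\mathcal B$, and equals $x_i$ for $i\in\mathcal B$. If (4) or the bound on $v$ fails, we set $x'=x$ instead.

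*Error.* When the construction succeeds, the indices in $\mathcal E$ contribute $O(\|w\|_\infty P/\delta)$, which is $O(\varepsilon\Delta)$ by (2). The other indices contribute

$$\sum_{i\notin\mathcal E}w_i\big|u_i^T(S^{-1}-I)\zeta\big|\le4\varepsilon\|w\|\,\|\zeta\|,$$

and $\mathbb E\|\zeta\|\le\sqrt P$. When it fails, the error is at most $2\|w\|\|\xi\|=O(\sqrt n\,\|w\|)$. Failure has probability at most $3n^{-2}$, so it contributes $O(\|w\|)=O(\varepsilon\Delta)$. ∎

Thus $A$ is summarized by a vector of variances with sum at most $P$. With equal weights, a part of size $m$ gives variance $1/m$ to $m$ coordinates, and so uses exactly one unit of this budget. The next lemma shows that partitions can imitate any use of the budget, also with unequal weights.

**Lemma 5.** *For every $\sigma\in\mathbb R^n_+$ with $\|\sigma\|^2\le P$, there is a partition $\mathcal I$ with at most $P$ parts such that $\|G^\sigma-G^{\sigma(T_{\mathcal I})}\|_*=O(\varepsilon\Delta)$.*

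*Proof.* The claim is invariant under scaling $w$, so assume $\|w\|^2=P$. Then $\Delta=P$, and $\|w\|_\infty\le\varepsilon^3$ by (2).

*Rounding.* If $2\varepsilon\le\sigma_i/w_i\le1/\varepsilon$, set $\sigma_i'=rw_i$, where $r$ is the largest number of the form $\varepsilon(1+\varepsilon)^j$, $j=0,1,\dots$, not exceeding $(1-\varepsilon)\sigma_i/w_i$. Otherwise set $\sigma_i'=0$. Then

$$\sum_iw_i|\sigma_i-\sigma_i'|\le2\varepsilon\|w\|^2+\varepsilon\|\sigma\|^2+2\varepsilon\,w^T\sigma\le5\varepsilon P. \tag{5}$$

Moreover, $\sigma_i'\le\varepsilon^2$ and $\|\sigma'\|^2\le(1-\varepsilon)P\le P-k$.

*The partition.* A *bin* consists of the indices with $\sigma'_i>0$ that share a class and a value of $r$. Scan each bin in order of weight, and close a part as soon as $\beta_s:=\sum_{i\in\mathcal I_s}(\sigma_i')^2\ge1$. Closed parts satisfy $1\le\beta_s\le1+\varepsilon^4$, so there are at most $P-k$ of them. In each class, collect all other indices in one residual part.

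On a closed part, let $\hat\sigma_i$ be the $w$-weighted mean of $\sigma'$ over that part. It equals

$$r\|w_{\mathcal I_s}\|^2/W_s=\sqrt{\beta_s}\,\sigma_i(T_{\mathcal I}).$$

On residual parts, set $\hat\sigma_i=0$. Then

$$\sum_iw_i|\hat\sigma_i-\sigma_i(T_{\mathcal I})|\le\varepsilon^4\sum_s\|w_{\mathcal I_s}\|+\sqrt k\,\|w\|=O(\varepsilon P). \tag{6}$$

*Comparison of $\sigma'$ and $\hat\sigma$.* Fix $z$. For $t>0$,

$$\mathbb E\min(tZ,z)=\min(0,z)-t\,\eta(t),\qquad\eta(t):=\mathbb E(Z-|z|/t)_+,$$

and $\eta$ is nondecreasing with values in $[0,1]$. A closed part contributes

$$\sum_{i\in\mathcal I_s}w_i\sigma_i'\,[\eta(\sigma_i')-\eta(\hat\sigma_i)]$$

to $G_c^{\hat\sigma}(z)-G_c^{\sigma'}(z)$. Since $\sum_{i\in\mathcal I_s}w_i\sigma'_i=\beta_s/r\le2/r$, its absolute value is at most $2/r$ times the oscillation of $\eta(\sigma_i')$ over the part. The parts of a bin are consecutive in sorted order, so their oscillations sum to at most $1$. The unclosed remainder of the bin contributes at most $1/r$. Therefore

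$$\|G^{\hat\sigma}-G^{\sigma'}\|_*\le k\sum_{j\ge0}\frac3{\varepsilon(1+\varepsilon)^j}\le\frac{4k}{\varepsilon^2}\le4\varepsilon P .$$

Together with (3), (5) and (6), this proves the lemma. ∎

We can now answer the question from the introduction.

**Theorem 1.** *Under Assumptions 1–3, for every $A\in\mathbb R^{P\times n}$ there is a partition $\mathcal I$ with at most $P$ parts such that every relaxation $\mathcal R$ based on $A$ satisfies*

$$\operatorname{vol}(\mathcal R_{\mathcal I}\setminus\mathcal R)=O(\varepsilon\Delta).$$

*The partition does not depend on $\psi$.*

*Proof.* Take $T$ and $x'$ from Lemma 4, and apply Lemma 5 to $\sigma(T)$. By Lemmas 1 and 2, the set $\mathcal R_{\mathcal I}(x)\setminus\mathcal R(x)$ lies in $\mathcal H(\bar x)\setminus\mathcal H(x')$ and has length at most $6\|F^{\bar x}-F^{x'}\|_*$.

The numbers $m_i$ and $\rho_i\le1$ are constant on each class. Hence $\bar x_i=m_i+\rho_i(T_{\mathcal I}\xi)_i$, and

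$$\|F^{\bar x}-F^{x'}\|_*\le\|F^{T_{\mathcal I}\xi}-F^{\xi'}\|_*.$$

In the sequence

$$F^{T_{\mathcal I}\xi},\quad G^{\sigma(T_{\mathcal I})},\quad G^{\sigma(T)},\quad F^{T\xi},\quad F^{\xi'},$$

neighbors are at expected distance $O(\varepsilon\Delta)$. This follows in turn from Lemma 3, Lemma 5, Lemma 3, and Lemma 4 with (3). Integrating over $x$ completes the proof. ∎

The next section shows that, for a ReLU, the gain available at rank $P$ has order $\Delta$. The error in Theorem 1 is a vanishing fraction of that gain as $\varepsilon\to0$.

## 3 The best partition for a ReLU

We specialize to $k=1$, ordinary volume, and the two-term disjunction describing

$$f(x)=\max(0,\,w^Tx-\tau W),\qquad W=\sum_iw_i,\quad0<\tau<1.$$

The convex hull is known [2,3]:

$$\mathcal H(x)=[f(x),\hat f(x)],\qquad\hat f(x)=\max_{0\le z\le1}\,[F^x(z)-\tau Wz]. \tag{7}$$

Here $z$ is the weight of the active disjunct, whose copy of $x_i$ is at most $\min(x_i,z)$. The maximum is unchanged if $z$ ranges over $\mathbb R$.

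By Lemma 1, the big-M relaxation $\mathcal R_M$, which is the 1-split, has upper boundary $(1-\tau)w^Tx$. We measure a relaxation by its *gain*

$$\Gamma(\mathcal R)=\operatorname{vol}(\mathcal R_M\setminus\mathcal R).$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\gamma(q)=\varphi(\Phi^{-1}(q))$, with $\gamma(0)=\gamma(1)=0$. This function is concave and symmetric about $1/2$. We first evaluate an arbitrary partition.

**Proposition 1.** *Under Assumption 3, every partition with at most $P$ parts satisfies $\Gamma(\mathcal R_{\mathcal I})=V(\mathcal I)/\sqrt{12}+O(\varepsilon\Delta)$, where*

$$V(\mathcal I)=\max\Big\{\sum_s\|w_{\mathcal I_s}\|\,\gamma(p_s)\ :\ 0\le p_s\le1,\ \sum_sW_sp_s=\tau W\Big\}.$$

*Proof.* Define

$$g(v)=(1-\tau)F^v(\infty)-\sup_z[F^v(z)-\tau Wz]=\min_z\sum_iw_i\big[(v_i-z)_+-\tau(v_i-z)\big]. \tag{8}$$

By Lemma 1 and (7), $\Gamma(\mathcal R_{\mathcal I})=\mathbb Eg(\bar x)$. The function $g$ is positively homogeneous and is unchanged by adding a constant to all coordinates. Thus $g(\bar x)=g(T_{\mathcal I}\xi)/\sqrt{12}$.

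The first expression in (8) is 2-Lipschitz in the profile. By Lemma 3, $\mathbb Eg(T_{\mathcal I}\xi)$ is therefore within $O(\varepsilon\Delta)$ of

$$\inf_z\Big[\tau Wz+\sum_s\mathbb E\big(\|w_{\mathcal I_s}\|Z-W_sz\big)_+\Big].$$

The largest integral of $Z$ over an event of probability $p$ is $\gamma(p)$. Hence $\mathbb E(aZ-t)_+=\max_{0\le p\le1}[a\gamma(p)-tp]$ for $a\ge0$. After this substitution, the objective is linear in $z$ and concave in $(p_s)$, which ranges over a compact convex set. Exchanging the infimum and the maximum gives $V(\mathcal I)$. ∎

Let $J$ be the least concave majorant of $\gamma^2$ on $[0,1]$. Since $(\gamma^2)''(q)=2\Phi^{-1}(q)^2-2$, the function $\gamma^2$ is first convex and then concave on $[0,1/2]$. Consequently $J$ is symmetric about $1/2$, and

$$J(q)=\begin{cases}\kappa q,&0\le q\le q_*,\\ \gamma(q)^2,&q_*\le q\le1/2.\end{cases}$$

Here $q_*\approx0.2703$ is the unique solution of $\gamma(q)=2q\gamma'(q)$ in $(0,1/2)$, and $\kappa=\gamma(q_*)^2/q_*\approx0.4049$. The same equation underlies Kelley's 27 percent rule in psychometrics [9]. Define

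$$\Lambda=\max\Big\{\sum_iw_i^2J(q_i)\ :\ q\in[0,1]^n,\ w^Tq=\tau W\Big\}. \tag{9}$$

We have $J(\tau)\|w\|^2\le\Lambda\le\|w\|^2/(2\pi)$.

**Construction of the partition.** Both $V$ and $\Lambda$ are unchanged when $\tau$ is replaced by $1-\tau$, so assume $\tau\le1/2$. A maximizer of the concave program (9) has a multiplier $\nu$ such that each $q_i$ maximizes $w_iJ(q)-\nu q$. We have $\nu\ge0$, since otherwise every $q_i$ exceeds $1/2$. There are three cases.

- If $\kappa w_i<\nu$, then $q_i=0$.
- If $\kappa w_i>\nu$, then $q_i\in(q_*,1/2]$ solves $J'(q_i)=\nu/w_i$.
- If $\kappa w_i=\nu$, then $q_i\in[0,q_*]$. Since $J$ is linear there, we can arrange that at most one such $q_i$ lies in $(0,q_*)$.

Order the indices so that both $w_i$ and $q_i$ are nonincreasing. Give index $i$ the *mass* $w_i^2\gamma(q_i)^2$, and let $\beta$ be the total mass divided by $P-1$. Put all indices with $q_i=0$ in one part. Cut the others into $P-1$ consecutive parts, at the points where the cumulative mass first reaches $\beta,2\beta,\dots$. Discard empty parts, and call the result $\mathcal I^*$.

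**Theorem 2.** *Under Assumption 3,*

$$\sup_{\mathcal R\text{ of rank }P}\Gamma(\mathcal R)=\sqrt{\frac{P\Lambda}{12}}+O(\varepsilon\Delta),$$

*and the same estimate holds for $\Gamma(\mathcal R_{\mathcal I^*})$.*

*Proof.* For any partition with at most $P$ parts and any feasible $(p_s)$,

$$\sum_s\|w_{\mathcal I_s}\|\gamma(p_s)\le\Big(P\sum_s\|w_{\mathcal I_s}\|^2J(p_s)\Big)^{1/2}\le\sqrt{P\Lambda}.$$

Also $\Gamma(\mathcal R)\le\Gamma(\mathcal R_{\mathcal I})+\operatorname{vol}(\mathcal R_{\mathcal I}\setminus\mathcal R)$. The upper bound follows from Theorem 1 and Proposition 1.

For the lower bound, we claim that

$$V(\mathcal I^*)\ge(P-3)\big(\sqrt\beta-\|w\|_\infty\big). \tag{10}$$

We may assume $\sqrt\beta>\|w\|_\infty$. Each of the $P-1$ consecutive parts then has mass at least $\beta-\|w\|_\infty^2>0$. For every part, let $p_s$ be the $w$-weighted mean of $q$ on that part. This choice is feasible for $V(\mathcal I^*)$.

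On the first $P-2$ parts, all $q_i$ lie in $[q_*,1/2]$. Let $\gamma_s^-$ and $\gamma_s^+$ be the smallest and largest values of $\gamma(q_i)$ on such a part. Then

$$\|w_{\mathcal I_s}\|\gamma(p_s)\ge\|w_{\mathcal I_s}\|\gamma_s^-\ge\big(\sqrt\beta-\|w\|_\infty\big)\,\gamma_s^-/\gamma_s^+.$$

Because the parts are consecutive,

$$\sum_{s\le P-2}\big(1-\gamma_s^-/\gamma_s^+\big)\le\frac{\gamma(1/2)-\gamma(q_*)}{\gamma(q_*)}<1.$$

This proves (10).

Finally, $J(q_i)=\gamma(q_i)^2$ for all but at most one index, so $(P-1)\beta\ge\Lambda-\|w\|_\infty^2$. Thus $V(\mathcal I^*)\ge\sqrt{P\Lambda}-O(\|w\|+P\|w\|_\infty)$. Now apply (2) and Proposition 1. ∎

Rank is a generous measure of size for the competing formulations. The result also holds for the usual row count.

**Corollary 1.** *Fix $\tau$ and let $\varepsilon\to0$. Consider mixed-integer linear formulations of the neuron with at most $P$ rows besides variable bounds, and with any number of auxiliary variables. Their largest possible gain is $(1+o(1))\sqrt{P\Lambda/12}$, and a split formulation attains it asymptotically.*

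*Proof.* The upper bound follows from Remark 1 and Theorem 2. A split can be written as

$$u_s\ge W_sz-\sum_{i\in\mathcal I_s}w_ix_i\quad\forall s,\qquad w^Tx-\tau W\le y\le(1-\tau)Wz-\sum_su_s,$$

with $u,y\ge0$ and $z\in\{0,1\}$. Checking $z=0$ and $z=1$ shows that this formulation is correct. By (7) and Lemma 1, its relaxation projects onto $\mathcal R_{\mathcal I}$. With $P-2$ parts it has $P$ rows, so Theorem 2 for $P-2$ gives the lower bound. ∎

With equal weights the problem is symmetric in the variables, but the best partition need not be balanced.

**Corollary 2.** *Let $w=\mathbf 1$, fix $\tau$, and let $P\to\infty$ with $P=o(n/\log^2n)$. The largest fraction of $\operatorname{vol}(\mathcal R_M\setminus\mathcal H)$ that a relaxation of rank $P$ can remove is*

$$(1+o(1))\,c(\tau)\sqrt{\frac Pn},\qquad c(\tau)=\frac{\sqrt{J(\tau)/3}}{\tau(1-\tau)}.$$

*Parts of equal size attain this value if and only if $q_*\le\tau\le1-q_*$. Otherwise it is attained by placing a fraction $1-\min(\tau,1-\tau)/q_*$ of the variables in one part and dividing the rest evenly.*

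*Proof.* Concavity gives $\Lambda=nJ(\tau)$. By (8) and the uniform law of large numbers,

$$\frac{\Gamma(\mathcal H)}n\to\min_{0\le z\le1}\Big[\frac{(1-z)^2}2-\tau\Big(\frac12-z\Big)\Big]=\frac{\tau(1-\tau)}2 .$$

Theorem 2 now gives the fraction. For parts whose sizes differ by at most one, $\|w_{\mathcal I_s}\|=(1+o(1))W_s\sqrt{P/n}$. Jensen's inequality then gives $V(\mathcal I)=(1+o(1))\sqrt{nP}\,\gamma(\tau)$, which is optimal exactly when $\gamma(\tau)^2=J(\tau)$. For $\tau<q_*$, the construction of $\mathcal I^*$ has $q_i=q_*$ on $\lfloor n\tau/q_*\rfloor$ indices and $q_i=0$ on all but at most one of the others. The case $\tau>1-q_*$ is symmetric. ∎

### 3.1 Bounds for all $n$ and $P$

We now drop Assumption 3, and suppose instead that $w$ lies in the row space of $A$. This holds for every correct formulation that uses $x$ only through $Ax$ and its bounds. Indeed, $Ax$ must then determine $f(x)$, and $f$ has gradient $w$ on an open set.

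The first bound shows that the gain never exceeds order $\Delta$.

**Proposition 2.** *Every such relaxation of rank $P$ satisfies $\Gamma(\mathcal R)\le\|w\|\sqrt{P/8}$.*

*Proof.* Let $x'$ be the point of $\{x'\in\mathcal X:Ax'=Ax\}$ nearest to the center of the box. Put $\theta=x-\frac12\mathbf 1$ and $\theta'=x'-\frac12\mathbf 1$. The projection inequality gives $\|\theta'\|^2\le\theta^T\theta'$.

As the solution of a strictly convex quadratic program with a varying right-hand side, $\theta'$ is continuous and piecewise affine in $\theta$. Let $\mathcal S$ be the set of coordinates of $x'$ not at a bound, and let $A_{\mathcal S}$ be the corresponding column submatrix. On these coordinates, $\theta'$ equals $A_{\mathcal S}^+(A\theta-A\theta'_{\mathcal S^c})$, where $+$ denotes the pseudoinverse. Almost everywhere, the derivatives $\partial\theta_i'/\partial\theta_i$ are therefore the diagonal entries of such a projection $A_{\mathcal S}^+A_{\mathcal S}$, padded with zeros. They are nonnegative and sum to at most $P$. Integration by parts gives

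$$\mathbb E\|\theta'\|^2\le\sum_i\mathbb E\,\theta_i\theta_i'=\sum_i\mathbb E\Big[\Big(\frac18-\frac{\theta_i^2}2\Big)\frac{\partial\theta_i'}{\partial\theta_i}\Big]\le\frac P8 .$$

Since $w^Tx'=w^Tx$, Lemma 1 gives $\Gamma(\mathcal R)\le\mathbb Eg(x')$. Taking $z=1/2$ in (8) shows that $g(x')\le\|w\|\|\theta'\|$. ∎

For equal weights and fixed $\tau$, closing any fixed fraction of the volume gap therefore requires $\Omega(n)$ rows.

The second bound concerns the worst-case error $\operatorname{err}(\mathcal R)=\sup\{y-\hat f(x):(x,y)\in\mathcal R\}$. It adapts the extreme-point argument behind the Pietsch–Stesin formula for widths of the cube; see [13].

**Proposition 3.** *Let $w_1\ge\dots\ge w_n$ and $P<n$. Every such relaxation of rank $P$ satisfies*

$$\operatorname{err}(\mathcal R)\ge\tau(1-\tau)W-\tfrac14(w_1+\dots+w_P).$$

*The split with parts $\{1\},\dots,\{P\},\{P+1,\dots,n\}$ has error at most $\frac14\sum_{i>P}w_i$. For $\tau=1/2$ the two bounds coincide.*

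*Proof.* Let $x$ be a vertex of $\{x\in\mathcal X:Ax=\tau A\mathbf 1\}$. It has at most $P$ fractional coordinates and satisfies $w^Tx=\tau W$. On $[0,1]^2$, the quantity $\min(t,z)-tz$ lies in $[0,1/4]$, and it vanishes for $t\in\{0,1\}$. Hence

$$\hat f(x)=\max_{0\le z\le1}\sum_iw_i[\min(x_i,z)-x_iz]\le\tfrac14(w_1+\dots+w_P).$$

By Lemma 1, $\mathcal R(x)$ contains $\hat f(\tau\mathbf 1)=\tau(1-\tau)W$. This proves the lower bound.

For the split, take any $x\in\mathcal X$ and let $t$ be its weighted mean on the last part. For $z\in[0,1]$,

$$F^{\bar x}(z)-F^x(z)\le[\min(t,z)-tz]\sum_{i>P}w_i\le\tfrac14\sum_{i>P}w_i.$$

Lemma 1 and (7) give the upper bound. ∎

### 3.2 Illustrative example

Table 1 evaluates Corollary 2 at several breakpoints. Its last row is $J(\tau)/\gamma(\tau)^2$, the factor by which an equal-size split must increase its number of parts to match the optimal split. This factor is unbounded as $\tau\to0$.

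**Table 1.** Limiting values for equal weights.

| $\tau$ | 0.5 | 0.2 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| $c(\tau)$ | 0.92 | 1.03 | 1.29 | 1.73 | 3.71 |
| Share of variables in the large part | 0 | 26.0% | 63.0% | 81.5% | 96.3% |
| Size factor for equal parts | 1 | 1.03 | 1.31 | 1.90 | 5.70 |

Unequal weights also affect the choice. At $\tau=1/2$ we have $V(\mathcal I)=\sum_s\|w_{\mathcal I_s}\|/\sqrt{2\pi}$, so the parts should have equal Euclidean norms. For $w_i=i/n$, sorted parts of equal size give $\sum_s\|w_{\mathcal I_s}\|\sim\sqrt{nP}/2$, compared with the optimal $\sqrt{nP/3}$. They therefore need a third more parts for the same gain.

## 4 Conclusions

For the disjunctions considered here, partial sums are asymptotically the best linear aggregates. No other choice of $P$ linear forms, and no further convex constraints on them, improves the leading term of the volume gain. For a ReLU, this determines the trade-off between rows and volume. An asymptotically optimal partition is found by sorting the weights and solving for one multiplier.

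Theorems 1 and 2 are asymptotic, and their error terms have not been optimized. For $P$ of order $n/\log^2n$ or larger, we have the bounds of Section 3.1 but not the sharp volume constant. Nonlinear aggregates and disjunctions with many distinct column directions are not covered. Volume is also only one predictor of solution time, and the partitions obtained here have not been tested in a solver.
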